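# Prediction-Powered Treatment Rules for Bivariate Survival Outcomes: Rate Double Robustness from Monotone Dependence, and Its Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment rules for two right-censored endpoints can be learned with the help of black-box predictions of survival and censoring. This paper determines what such predictions are worth in a randomized trial with continuous times and conditionally independent censoring times. Let $\delta$ be the sup-norm error of the censoring curves. Let $\epsilon$ be the error of the survival prediction, which is controlled by the sup-norm errors of the margins and the error of the copula link. Under positivity, if the predicted dependence is monotone with strength $\rho>0$, a closed-form score for joint survival has bias $O(\epsilon\delta/\rho)$, with no accuracy required of any hazard. For a policy class of complexity $\nu$ and $\epsilon,\delta\ge\sqrt{\nu/n}$, regret of order $\min\{\epsilon,\delta,(\sqrt{\nu/n}+\epsilon\delta)/\rho\}$ is attainable. For $\rho\le1/25$ this is optimal in the worst case over such predictions and classes. For fixed smooth predictions, a nonparametric link and $n^{-1/2}\ll\epsilon,\delta\ll n^{-1/4}$, we find the exact minimax variance when the dependence persists through follow-up. It is strictly larger than the semiparametric efficiency bound. For independent endpoints the minimax variance is infinite.

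## 1 Introduction

When a trial records two event times, a natural aim is an individualized treatment rule (ITR) that maximizes the probability of surviving both. Ren, Cui and Su (2026) approach this problem by joining parametric margins with a copula and adding machine learning predictions. They prove consistency, given a consistent censoring estimator, and leave nonparametric estimation and inference open. The question behind their proposal is quantitative: if the predicted curves have a given accuracy, how good can the resulting decision be?

The usual answer is *rate double robustness*. A suitable estimator has bias bounded by the product of two prediction errors, and it attains the semiparametric efficiency bound once both errors are $o(n^{-1/4})$. In continuous time this argument has a gap. The bias is a Stieltjes integral of one error against the other, and the product of their sup norms does not bound it (Ying, 2023).

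We show that a second endpoint closes the gap when the two endpoints are monotonically dependent. The copula, usually introduced only to describe the outcome, supplies the missing robustness. We also show that the efficiency half of the usual answer is false in this setting, and we identify the bound that replaces it.

All results concern randomized trials with continuous times and conditionally independent censoring times. The predictions satisfy positivity and have monotone dependence.

- **A product bias without hazard accuracy.** An explicit score has bias $O(\epsilon\delta/\rho)$. No smoothness or densities are assumed of the true law. With a correctly specified smooth parametric link, only sup-norm errors of the marginal curves and the error in the link parameter enter (Proposition 3.2 and Theorem 5.3).

- **Minimax regret.** For $\epsilon,\delta\ge\sqrt{\nu/n}$ and $0\le\rho\le1/25$, the worst-case minimax regret has order $\min\{\epsilon,\delta,(\sqrt{\nu/n}+\epsilon\delta)/\rho\}$. Thus the factor $1/\rho$ cannot be removed (Theorem 5.4).

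- **A new efficiency bound.** Suppose the predictions are fixed and smooth, the link is nonparametric, the dependence persists through follow-up, and $n^{-1/2}\ll\epsilon,\delta\ll n^{-1/4}$. We obtain the exact minimax variance of value estimation. The rate is $n^{-1/2}$, yet no estimator attains the classical bound uniformly (Theorem 5.6). The exact regret for choosing between two rules follows (Corollary 5.7).

## 2 Related work

**Treatment Rules and Doubly Robust Survival Estimation**

Augmented inverse-probability-of-censoring weighting (IPCW) is due to Robins and Rotnitzky (1992). It underlies the methods of Zhao et al. (2015), Cui et al. (2023) and Westling et al. (2024). Athey and Wager (2021) turn doubly robust scores into regret bounds. Ying (2023) isolates the cross-integral remainder and assumes that it is $o(n^{-1/2})$.

Our score is also of augmented form, but its augmentation is chosen so that a product bound on this remainder can be proved.

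**Bivariate Survival Estimation**

Dabrowska (1988) gave a product-limit estimator on the plane. Van der Laan (1996) and Quale, van der Laan and Robins (2006) developed the classical efficiency theory. The recent estimator of Ertefaie, Li and van der Laan (2026) uses machine learning, under cross-integral conditions that are ensured by accurate hazard estimates. Fang and Li (2026) correct two censored records with a four-term score, and ours has the same algebraic shape.

The weights in our score, and the constraint that determines them, are to our knowledge new.

**Prediction-Powered and Structure-Agnostic Inference**

Angelopoulos et al. (2023) correct black-box predictions with observed data. Balakrishnan, Kennedy and Wasserman (2023) introduced minimax risk over neighbourhoods of fixed predictions, and we adopt their formulation. For several standard functionals the usual first-order estimator is rate optimal in this sense (see also Jin and Syrgkanis, 2024; Liu, Mukherjee and Robins, 2026). Ritov and Bickel (1990) showed that an information bound can fail because the $n^{-1/2}$ rate is unattainable.

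In our problem the rate survives and the constant changes.

**Auxiliary Variables and Oscillating Perturbations**

A variable that is related to the outcome but not to its missingness is called a shadow variable (Miao and Tchetgen Tchetgen, 2016; see Ying, 2022, for censoring). Here each endpoint serves as one for the other. Our lower bounds use the independent-risks representation of Tsiatis (1975). They also use a standard example from rough path theory: small, fast circles enclose a non-negligible total area (Friz and Hairer, 2014).

## 3 Preliminary

### 3.1 Model and assumption

Let $X\in\mathbb R^p$ be the covariates and $A\in\{0,\dots,K\}$, $K\ge1$, the treatment. Follow-up for endpoint $j\in\{1,2\}$ ends at $\tau_j$, and the event time $T_j$ and censoring time $C_j$ are truncated there. We observe $n$ independent copies of $(X,A,O)$, where $O=(O_1,O_2)$ and
$$O_j=(Y_j,\Delta_j)=(T_j\wedge C_j,\ 1\{T_j\le C_j\}).$$
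Fix target times $0<t_j<\tau_j$ and a constant $c_0\in(0,1/10]$. Write $j'=3-j$.

**Assumption 3.1.**

(i) $T_j=T_j(A)$. The treatment is independent of $X$ and the potential outcomes, with known probabilities $\kappa_a=P(A=a)\ge c_0$.

(ii) Given $(X,A)$, the pair $T=(T_1,T_2)$ and the times $C_1$ and $C_2$ are mutually independent.

(iii) Given $(X,A)$, the times $T_j,C_j\in[0,\tau_j]$ have no atom other than $\tau_j$.

Part (ii) is also used by Ren, Cui and Su (2026). We usually suppress the conditioning on $(X,A)=(x,a)$. Define
$$S(u,v)=P(T_1\ge u,T_2\ge v),\quad G_j(u)=P(C_j\ge u),\quad q_j(v\mid u)=P(T_{j'}\ge v\mid T_j=u),$$
and let $S_j$ be the margins of $S$. The payoff is $W=1\{T_1\ge t_1,T_2\ge t_2\}$, with mean $s=S(t_1,t_2)$.

A *prediction* is a measurable family of conditional laws $\hat P$ satisfying (ii) and (iii), with specified Markov kernels $\hat q_j$. Hats denote predicted quantities. The prediction is treated as fixed, as it is after conditioning on a separate training sample. Its errors at $(x,a)$ are
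$$e_G=\max_j\|G_j-\hat G_j\|_\infty,\qquad e_S=\|S-\hat S\|_\infty\vee\max_j\sup_v E\big[|q_j-\hat q_j|(v\mid T_j)\,1\{T_j<\tau_j\}\big].$$
Let $\mathcal P(\epsilon,\delta)$ be the set of laws satisfying Assumption 3.1 with $E\,e_S^2(X,a)\le\epsilon^2$ and $E\,e_G^2(X,a)\le\delta^2$ for every $a$.

The error $e_S$ involves no time derivative of a margin, as the next result shows. For copulas $L,\hat L$ we use a symmetrized form of a metric of Trutschnig (2011):
$$\|L-\hat L\|_*=\max_j\sup_{y_{j'}}\int_0^1|\partial_j(L-\hat L)(y_1,y_2)|\,dy_j .$$

**Proposition 3.2.** *Let $S=L(S_1,S_2)$ and $\hat S=\hat L(\hat S_1,\hat S_2)$, with $\hat q_j$ given by $\partial_j\hat L$ before time $\tau_j$. If each $\partial_j\hat L$ is monotone in its $j$th argument, then*
$$e_S\le2\|S_1-\hat S_1\|_\infty+2\|S_2-\hat S_2\|_\infty+\|L-\hat L\|_* .$$

The Clayton, Frank, Gumbel and Gaussian links have this monotonicity. The last term is at most the $L_1$ distance between the copula densities. It is therefore $O(|\hat\theta-\theta|)$ in a smooth parametric family with bounded Fisher information.

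### 3.2 Optimal individualized treatment rule

A stochastic policy $d$ assigns treatment $a$ with probability $d_a(x)$. Its value is
$$V(d)=E\sum_a d_a(X)\,s(X,a).$$
We use the same formula for any bounded real weights $d_a$, so that it covers contrasts between policies. The regret of $\hat d$ in a class $\mathcal D$ is $\mathrm{Reg}(\hat d)=\sup_{d\in\mathcal D}V(d)-V(\hat d)$.

A pointwise measurable class $\mathcal D$ has *complexity* $\nu$, a positive integer, if each class $\{d_a:d\in\mathcal D\}$ has $r$-covering number at most $(e/r)^\nu$ for $0<r\le1$, in $L_2$ of every finitely supported law. Finite classes, VC classes and the bounded softmax networks of Ren, Cui and Su (2026) have finite complexity.

## 4 Estimation procedure

### 4.1 A dependence-adjusted score for joint survival

Put $\hat q_j(u)=\hat q_j(t_{j'}\mid u)$ and
$$D_j(u)=\hat S_j(u)\big\{\hat P(T_{j'}\ge t_{j'}\mid T_j\ge u)-\hat q_j(u)\big\}.$$
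This measures how well the other endpoint separates subjects who fail at $u$ from those at risk at $u$. For the Clayton link, $D_j(t_j)=\hat s\,[1-\{\hat s/\hat S_j(t_j)\}^{\hat\theta}]$.

Let $Z_j=1\{Y_j\ge t_j\}/\hat G_j(t_j)$, and define an observable signed measure $M_j$ on $(0,\tau_j)$ by
$$\int f\,dM_j=\frac{(1-\Delta_j)f(Y_j)}{\hat G_j(Y_j)}-\int_0^{Y_j}f\,d(1/\hat G_j).$$
The proposed score is
$$\varphi=Z_1Z_2+\hat s\sum_{j=1}^2\int_0^{t_j}\frac{Z_{j'}-\hat q_j(u)}{D_j(u)}\,dM_j(u)+\int_0^{t_1}\!\!\int_0^{t_2}\omega(u,v)\,dM_2(v)\,dM_1(u),\tag{1}$$
where
$$\omega(u,v)=\frac{\hat s}{\hat S(u,v)}\left\{\frac{\hat S(u,t_2)}{D_1(u)}+\frac{\hat S(t_1,v)}{D_2(v)}-1\right\}.$$

*Remark 4.1 (The role of the second endpoint).* When endpoint 1 is censored at $u<t_1$, the score imputes the payoff $\hat s\,[1\{T_2\ge t_2\}-\hat q_1(u)]/D_1(u)$. Under the prediction, this has the correct mean $\hat s/\hat S_1(u)$ among subjects at risk. It also has the correct mean, zero, among subjects about to fail. Hence the order of a nearly tied failure and censoring does not matter on average. With one endpoint the imputed value is a single number, and it cannot meet both requirements.

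### 4.2 Optimal decision learning

For any score $\phi$, evaluated with the prediction at $(X,A)$, define
$$\hat V_\phi(d)=\mathbb P_n\sum_a d_a(X)\Big[\hat s(X,a)+\frac{1\{A=a\}}{\kappa_a}\{\phi-\hat s(X,a)\}\Big].\tag{2}$$
Let $\hat d_\phi$ maximize $\hat V_\phi$ over $\mathcal D$ to within $1/n$. We compare three scores: the prediction $\hat s$ itself, the IPCW score $Z_1Z_2$, and $\varphi$.

### 4.3 Algorithm

1. On a training sample, fit the two survival margins, the two censoring curves and a monotone link. Interpolate any step functions to make them continuous.
2. On the remaining sample, compute $D_1$, $D_2$ and the score (1).
3. Maximize (2) over $\mathcal D$. For softmax policies the objective is smooth in the network outputs.

## 5 Theoretical properties

We first bound the bias of (1), then determine the minimax regret, and finally compute the exact minimax variance. Proofs are in the Appendix.

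### 5.1 Assumptions

Both assumptions concern only the prediction, so the analyst can check them.

**Assumption 5.1 (Positivity and monotone dependence).** For all $(x,a)$ and $j$, we have $\hat s\ge c_0$ and $\hat G_j(\tau_j)\ge c_0$. For every $v$, the map $u\mapsto\hat q_j(v\mid u)$ is monotone on $[0,\tau_j]$.

The prediction has *strength* $\rho$ if $|D_j(t_j)|\ge\rho$ for all $(x,a)$ and $j$.

**Assumption 5.2 (Smoothness, for exact constants only).** The prediction does not depend on $n$. On their closed domains, $\hat S$ and $\hat G_j$ have four continuous derivatives, bounded uniformly in $(x,a)$. The functions $\hat S$, $-\partial_j\hat S$, $\partial_1\partial_2\hat S$ and $-\hat G_j'$ are uniformly bounded away from zero. For $u<\tau_j$, the kernel $\hat q_j$ is the continuous version.

### 5.2 Rate double robustness and minimax regret

In this subsection, positive constants $c,C$ depend only on $c_0$.

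**Theorem 5.3 (Product bias).** *Suppose Assumptions 3.1 and 5.1 hold and the prediction has strength $\rho>0$. Then $|\varphi|\le C/\rho$, and at every $(x,a)$,*
$$|E\varphi-s|\le C\,e_S\,e_G/\rho .$$

Suppose that $\rho$ is fixed, $\epsilon\delta=o(n^{-1/2})$, and the summand in (2) has variance bounded away from zero. Then $\hat V_\varphi(d)$ is a mean of bounded variables with negligible bias, so its Wald interval is asymptotically valid uniformly over $\mathcal P(\epsilon,\delta)$.

**Theorem 5.4 (Minimax regret).** *Let $\sqrt{\nu/n}\le\epsilon,\delta\le1$ and $\rho\ge0$. With $1/0=\infty$, put*
$$\psi=\min\Big\{\epsilon,\ \delta,\ \frac{\sqrt{\nu/n}+\epsilon\delta}{\rho}\Big\}.$$

*(i) Take any prediction of strength $\rho$ satisfying Assumption 5.1, and any class $\mathcal D$ of complexity $\nu$. Let $\phi$ be $\hat s$, $Z_1Z_2$ or $\varphi$, according as the first, second or third term attains the minimum. Then*
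$$\sup_{\mathcal P(\epsilon,\delta)}E\,\mathrm{Reg}(\hat d_\phi)\le C\psi .$$

*(ii) If $\rho\le1/25$, there are such a prediction and such a class for which every procedure $\hat d$ with values in $\mathcal D$ satisfies*
$$\sup_{\mathcal P(\epsilon,\delta)}E\,\mathrm{Reg}(\hat d)\ge c\,\psi .$$

For example, let $\epsilon=\delta=n^{-1/3}$ with $\nu$ fixed. The worst-case minimax regret is of order $n^{-1/3}$ at $\rho=0$ and of order $n^{-1/2}$ at any fixed $\rho\in(0,1/25]$. Dependence starts to help at $\rho\asymp n^{-1/6}$.

### 5.3 The exact minimax variance

Fix $(x,a)$. For $\phi\in L_2(\hat P)$ and $u<\tau_1$, define the *imputed payoff*
$$m_1^\phi(u,v)=\hat G_1(u)\,\hat E\big[\phi((u,0),O_2)-\phi((u,1),O_2)\mid T_2=v\big].$$
Define $m_2^\phi$ symmetrically, with the time of endpoint 2 as its first argument.

**Definition 5.5.** A score $\phi\in L_2(\hat P)$ is *admissible* if, for $j=1,2$:

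- (a) $\hat E[\phi\mid T]=W$;
- (b) $\hat E[\phi\mid C_j]=\hat s$;
- (c) $\hat E[m_j^\phi(u,T_{j'})\mid T_j=u]=0$ for almost every $u<\tau_j$.

Let $B(x,a)$ be the infimum of the variance under $\hat P$ over admissible scores, with $\inf\emptyset=\infty$. Let $B_0(x,a)$ be the infimum under (a) and (b) alone. For a covariate law $\mu$, put
$$\sigma^2(d)=\mathrm{Var}_\mu\Big\{\sum_a d_a(X)\hat s(X,a)\Big\}+E_\mu\sum_a\frac{d_a(X)^2}{\kappa_a}B(X,a).$$
Define $\sigma_0^2(d)$ in the same way from $B_0$. Conditions (a) and (b) are the usual influence function equations, so $\sigma_0^2(d)$ is the semiparametric efficiency bound at the predicted law. Condition (c) is the extra requirement of Remark 4.1.

Fix an atomless $\mu$ and sequences with $n^{-1/2}\ll\epsilon_n,\delta_n\ll n^{-1/4}$. Let $\mathcal P_n$ consist of the laws in $\mathcal P(\epsilon_n,\delta_n)$ with $|dP_X/d\mu-1|\le\epsilon_n$. Set
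$$\mathcal R_n(d)=n\inf_{\hat V}\sup_{\mathcal P_n}E\{\hat V-V(d)\}^2,$$
where the infimum is over all estimators.

**Theorem 5.6 (Efficiency with black-box predictions).** *Suppose Assumptions 5.1 and 5.2 hold. Let $d$ be bounded and not $\mu$-almost everywhere zero.*

*(i) If $\inf_{x,a,j}\inf_{u<\tau_j}|D_j(u)|>0$, then $\mathcal R_n(d)\to\sigma^2(d)<\infty$.*

*(ii) $B>B_0$ at every $(x,a)$. Hence $\sigma^2(d)>\sigma_0^2(d)$.*

*(iii) If $T_1$ and $T_2$ are independent under $\hat P$ at every $(x,a)$, then $\mathcal R_n(d)\to\infty$.*

The same constant governs decisions, through the Gaussian decision problem studied by Hirano and Porter (2009). Let $\Phi$ be the standard normal distribution function.

**Corollary 5.7 (Exact regret).** *Under the conditions of Theorem 5.6(i), let $\mathcal D=\{d,d'\}$. Suppose the two policies differ on a set of positive $\mu$-measure and have equal values under $(\mu,\hat P)$. Then*
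$$\sqrt n\,\inf_{\hat d\in\mathcal D}\sup_{\mathcal P_n}E\,\mathrm{Reg}(\hat d)\ \to\ \sigma(d-d')\,\max_{z>0}z\Phi(-z).$$

## 6 Conclusion and limitations

**Conclusion** Monotone dependence between two endpoints converts the accuracy of predicted curves and of the link into a product bias. The cost in worst-case regret is the inverse of the strength of dependence. For smooth predictions, the exact cost in variance is given by one extra linear constraint on the influence function, which the classical efficient influence function always violates.

**Limitations** The two censoring times must be conditionally independent, so a shared censoring time is not covered. The lower bounds let the true link vary nonparametrically, and a known parametric family may allow smaller risk. Theorem 5.4(ii) is a worst-case statement over predictions and classes. The choice of score in Theorem 5.4(i) uses $\epsilon$ and $\delta$. The score (1) attains the rate, whereas the exact constant is attained by an approximating sequence of scores that we do not claim is practical.

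## A Appendix

For a function on an interval, let $\|f\|_V$ be its sup norm plus its total variation. This norm is submultiplicative.

Put $Q_j(u)=1\{C_j>u\}/\hat G_j(u)$ and $r_j=G_j/\hat G_j$. Then $dM_j(u)=-1\{T_j>u\}\,dQ_j(u)$ on $(0,\tau_j)$, and so
$$E[Z_j\mid T]=1\{T_j\ge t_j\}\,r_j(t_j),\qquad E[dM_j(u)\mid T]=-1\{T_j\ge u\}\,dr_j(u).\tag{3}$$
The function $r_j$ is continuous, with $r_j(0)=1$, $\|r_j-1\|_\infty\le e_G/c_0$ and total variation at most $2/c_0$. Integration by parts gives the first of the bounds
$$\Big|\int f\,dr_j\Big|\le C\|f\|_V\,e_G,\qquad\Big|\int f\,dr_j\Big|\le C\|f\|_\infty .\tag{4}$$

### A.1 Proofs of Proposition 3.2 and Theorem 5.3

**Proof of Proposition 3.2.** Write $e_j=\|S_j-\hat S_j\|_\infty$. Copulas are 1-Lipschitz in each argument, and $\|L-\hat L\|_\infty\le\|L-\hat L\|_*$. This bounds $\|S-\hat S\|_\infty$.

On $\{T_1<\tau_1\}$ we have $q_1(v\mid T_1)=\partial_1L(S_1(T_1),S_2(v))$, and the law of $S_1(T_1)$ on this event is dominated by Lebesgue measure, with density at most one. We make three replacements and bound the cost of each in $L_1$.

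1. Replacing $L$ by $\hat L$ costs at most $\|L-\hat L\|_*$.
2. Replacing $S_2(v)$ by $\hat S_2(v)$ costs at most $e_2$, because $\partial_1\hat L(\cdot,y)$ increases with $y$ and integrates to $y$.
3. Replacing $S_1(T_1)$ by $\hat S_1(T_1)$ costs at most $2e_1$. Indeed, $\int|f(y+e_1)-f(y-e_1)|\,dy\le2e_1$ for any monotone $f$ with values in $[0,1]$, extended by constants.

The case $j=2$ is symmetric. ∎

The key fact is that the part of $S-\hat S$ with large variation in $u$ has a known shape in $v$.

**Lemma A.1.** *Let $\Xi=S-\hat S$ and $\Xi_1=S_1-\hat S_1$. Under Assumptions 3.1 and 5.1, for $u<\tau_1$ and all $v$,*
$$\Xi(u,v)=\hat q_1(v\mid u)\,\Xi_1(u)+R(u,v),\qquad\|R(\cdot,v)\|_V\le5e_S .$$
*The symmetric statement holds for endpoint 2.*

*Proof.* We have $S(u,v)=S(0,v)+\int_0^uq_1(v\mid y)\,dS_1(y)$, and likewise for $\hat S$. Subtract, and integrate $\int\hat q_1\,d\Xi_1$ by parts. This gives the identity with
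$$R(u,v)=\Xi(0,v)+\int_0^u(q_1-\hat q_1)(v\mid y)\,dS_1(y)-\int_0^u\Xi_1(y)\,d_y\hat q_1(v\mid y).$$
Each integral has variation at most $e_S$. For the first this is the definition of $e_S$, and for the second it follows from monotonicity. ∎

**Proof of Theorem 5.3.** We have $D_j(u)=\hat E[\{\hat q_j(T_j)-\hat q_j(u)\}1\{T_j\ge u\}]$. If $\hat q_j$ is nondecreasing, this equals $\hat E\{\hat q_j(T_j)-\hat q_j(u)\}_+$, which is nonnegative and nonincreasing in $u$. The other case is the same with signs reversed.

Hence $\|1/D_j\|_V\le2/\rho$ on $[0,t_j]$. Also $\hat S\ge c_0$ on $[0,t_1]\times[0,t_2]$, and $\rho\le1$. So $\omega$ has $V$-norm at most $C/\rho$ in each variable, uniformly in the other. Since $|M_j|$ has mass at most $2/c_0$, we get $|\varphi|\le C/\rho$.

Given $T$, the records $O_1$ and $O_2$ are independent. By (3) and $r_j(t_j)=1+\int_0^{t_j}dr_j$,
$$E\varphi-s=\sum_j\int_0^{t_j}b_j\,dr_j+\int_0^{t_1}\!\!\int_0^{t_2}b_{12}\,dr_2\,dr_1,$$
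where
$$b_1(u)=s-\hat s\,\frac{S(u,t_2)-\hat q_1(u)S_1(u)}{D_1(u)},$$
$$b_{12}(u,v)=s-\hat s\,\frac{S(u,t_2)}{D_1(u)}-\hat s\,\frac{S(t_1,v)}{D_2(v)}+\omega(u,v)S(u,v),$$
and $b_2$ is symmetric to $b_1$.

These expressions are linear in $S$ and vanish at $S=\hat S$. So $S$ may be replaced by $\Xi$ in them. By Lemma A.1,
$$b_1(u)=\Xi(t_1,t_2)-\hat s\,R(u,t_2)/D_1(u).$$
Thus $\|b_1\|_V\le Ce_S/\rho$, and likewise for $b_2$. By (4), both single integrals are at most $Ce_Se_G/\rho$ in absolute value. Similarly,
$$b_{12}=\Xi(t_1,t_2)-\frac{\hat s\,\Xi(u,t_2)}{D_1(u)}-\frac{\hat s\,\Xi(t_1,v)}{D_2(v)}+\omega R+\omega\,\hat q_1(v\mid u)\,\Xi_1(u).$$
The first, third and fourth terms have $V$-norm at most $Ce_S/\rho$ in $u$, uniformly in $v$. The second and fifth satisfy the same bound in $v$, uniformly in $u$. For each term, apply the first bound of (4) in that variable and the second bound in the other. ∎

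### A.2 Proof of Theorem 5.4

**Part (i).** Symmetrization and Dudley's entropy bound give
$$E\sup_{d\in\mathcal D}|\hat V_\phi(d)-E\hat V_\phi(d)|\le C(1+\|\phi\|_\infty)\sqrt{\nu/n}.$$
The conditional biases of the three scores are at most $e_S$, $Ce_G$ and $Ce_Se_G/\rho$, by (3) and Theorem 5.3. By Cauchy–Schwarz, the corresponding biases of $\hat V_\phi(d)$ are at most $C\epsilon$, $C\delta$ and $C\epsilon\delta/\rho$. Finally, $\mathrm{Reg}(\hat d_\phi)\le2\sup_d|\hat V_\phi(d)-V(d)|+1/n$. ∎

For the lower bounds we use the standard device of randomizing over a fine partition.

**Lemma A.2.** *Let $P_X$ be atomless and let $\xi$ be an auxiliary random variable. For each $(x,a,\xi)$ take, measurably, a conditional law satisfying Assumption 3.1(ii)–(iii), $e_S\le\epsilon$ and $e_G\le\delta$. In the* latent model*, every subject receives an independent unobserved copy of $\xi$.*

*Fix $n$, a procedure, and a bounded loss that is uniformly Lipschitz in finitely many values $V(d)$. Then the supremum of the risk over laws in $\mathcal P(\epsilon,\delta)$ with covariate law $P_X$ is at least the risk in the latent model.*

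*Proof.* Split the covariate space into $N$ cells of equal probability, and draw one independent $\xi$ for each cell. Every realization is a law in $\mathcal P(\epsilon,\delta)$. With probability at least $1-n^2/N$ the subjects fall in distinct cells. So the average law of the sample is within $n^2/N$ of the latent model in total variation. Each $V(d)$ has the latent value as its mean, and has variance $O(1/N)$. Let $N\to\infty$. ∎

**Part (ii).** All definitions are invariant under increasing continuous changes of time, so take $t_j=1$ and $\tau_j=2$. Let $X$ be uniform on $[0,1]$.

*The prediction.* It does not depend on $(x,a)$. Let $T_2$ be a uniform variable on $[0,4]$ truncated at 2, and let $C_2=2$. Put $U=1$ if $T_2=2$ and $U=-1$ otherwise. With $\theta=12\rho<1/2$ and $\lambda_U=1-\theta U$, let
$$\hat P(T_1\ge u\mid T_2)=e^{-\lambda_Uu},\qquad\hat G_1(u)=e^{-u}\qquad(u\le2).$$
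The conditional laws of $T_1$ have a monotone likelihood ratio, and Assumption 5.1 holds. Direct calculation gives
$$D_2(1)=e^{-1}\sinh\theta,\qquad D_1(1)=\frac{\theta e^{-2}}{4\hat f_1(1)},$$
where $\hat f_1(1)\le e^{-1}$ is the density of $T_1$ at 1. Both quantities are at least $\rho$.

*Model I.* Let $\eta=c_2\psi$, with $c_2$ a small constant chosen below, and let $k=1/(8\eta)$. For a latent phase $\xi$ uniform on $[0,2\pi]$, put
$$\alpha(u)=u+\eta u\cos(ku+\xi),\qquad\gamma(u)=u+\eta u\sin(ku+\xi).$$
Both functions are increasing on $[0,2]$. Keep the laws of $T_2$ and $C_2$, and set $P(T_1\ge u\mid T_2)=e^{-\lambda_U\alpha(u)}$ and $G_1=e^{-\gamma}$. The factor $\alpha'$ cancels from $q_1$, so $e_S,e_G\le C\eta$. By Jensen's inequality, the average over $\xi$ of $P(T_1\ge1\mid T_2)$ is at least $e^{-\lambda_U}$.

We now compute the observed law given $T_2$, writing $\lambda=\lambda_U$. Among subjects at risk at time $u$, the phase $\vartheta=ku+\xi$ has density proportional to $\exp\{-\eta u(\lambda\cos\vartheta+\sin\vartheta)\}$. Write $E^*$ for expectation under this density. The cause-specific hazards of failure and censoring are
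$$\lambda^T=\lambda E^*\Big[1+\eta\cos\vartheta-\frac u8\sin\vartheta\Big],\qquad\lambda^C=E^*\Big[1+\eta\sin\vartheta+\frac u8\cos\vartheta\Big].$$
Here $E^*\sin\vartheta=-\eta u/2+O(\eta^2)$ and $E^*\cos\vartheta=O(\eta)$. Also $\partial_\lambda E^*f=-\eta u\,\mathrm{Cov}^*(f,\cos\vartheta)$. Therefore
$$\lambda^T=\lambda\{1+\eta u^2/16+O(\eta^2)\},\qquad\lambda^C=1+O(\eta),\qquad\partial_\lambda\lambda^C=O(\eta).\tag{5}$$

Let $S^U$ and $G^U$ be the survival curves with these hazards. Given $T_2$, the observed law is that of independent times with curves $S^U$ and $G^U$. Write $G^U=\bar G+UH$. By (5), $H(0)=0$ and $|H|+|H'|\le C\rho\eta$. Moreover,
$$S^U(1)=\exp[-\lambda_U\{1+\eta/48+O(\eta^2)\}]\le e^{-\lambda_U}-c\eta .\tag{6}$$

*Model II.* Let $T_1$ have survival curve $S^U$ given $T_2$, and keep $C_2=2$. There are two cases.

Suppose first that $\epsilon\delta\ge\sqrt{\nu/n}$, so that $\rho\eta\le2c_2\epsilon\delta$. Draw a latent uniform sign $\xi'$. Reweight the law of $T_2$ by $1+c_1\epsilon\xi'U$, and take $G_1=\bar G+\xi'H/(c_1\epsilon)$. Then
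$$e_S\le C(c_1+c_2)\epsilon,\qquad e_G\le C(c_2+c_2/c_1)\delta .$$
Choose $c_1$ small and then $c_2$ small. Then $G_1$ is a survival curve, and $e_S\le\epsilon$ and $e_G\le\delta$ hold in both models. Since
$$E_{\xi'}\big[(1+c_1\epsilon\xi'U)\,G_1\big]=\bar G+UH=G^U,$$
the two latent models have exactly the same observed law.

Suppose instead that $\epsilon\delta<\sqrt{\nu/n}$, so that $\rho\eta\le2c_2\sqrt{\nu/n}$. Keep the law of $T_2$ and take $G_1=\bar G$. Then $e_S,e_G\le C\eta$. The observed densities of the two models given $T_2$ are bounded below and differ by $O(\rho\eta)$.

In both cases the squared Hellinger distance between the observed laws is at most $Cc_2^2\nu/n$. By (6), joint survival in Model I exceeds that in Model II by at least $c\eta$.

*Reduction to testing.* Split $[0,1]$ into $\nu$ equal strata. Let $\mathcal D$ be the $2^\nu$ rules that choose treatment 0 or 1 on each stratum. This class has complexity $\nu$. On each stratum, an independent fair bit decides which of these two treatments follows Model I, and the other follows Model II. The remaining treatments follow the prediction.

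Changing one bit changes the law of one observation by at most $Cc_2^2/n$ in squared Hellinger distance. For small $c_2$, it therefore changes the law of the sample by at most $1/2$ in total variation. So any procedure chooses wrongly on each stratum with probability at least $1/4$. Each wrong choice costs at least $c\eta/\nu$. Lemma A.2 completes the proof. ∎

### A.3 Proofs of Theorem 5.6 and Corollary 5.7

The record $O_j$ lies on one of three pieces: a failure before $\tau_j$, a censoring before $\tau_j$, or the point $(\tau_j,1)$. Use Lebesgue measure on the first two and unit mass on the third. The density of $O$ under $\hat P$ is obtained from $\hat S(y_1,y_2)$ by applying, for each $j$,
$$-\hat G_j(y_j)\,\partial_j,\qquad-\hat G_j'(y_j),\qquad\text{or}\qquad\hat G_j(\tau_j),\tag{7}$$
respectively. By Assumption 5.2, it is bounded above and below. Constants in this subsection may depend on the bounds in that assumption.

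Let $K_j$ integrate out $C_j$:
$$K_jf(y)=G_j(y)f(y,1)-\int_0^yf(u,0)\,dG_j(u).$$
Define $\hat K_j$ from $\hat G_j$ in the same way. Condition (a) reads $\hat K_1\hat K_2\phi=W$, and $m_j^\phi$ depends on $\phi$ only through $\hat K_{j'}\phi$.

Call $\phi$ *regular* if it is a finite sum $\sum_if_i(O_1)g_i(O_2)$ whose factors, for each value of $\Delta_j$, are right-continuous and of bounded variation in $Y_j$. Its *size* is $\sum_i\|f_i\|_V\|g_i\|_V$, with each norm summed over the two values of $\Delta_j$.

**Step 1: A representation.** If (a) holds, then
$$\hat K_2\phi=Z_1\,1\{T_2\ge t_2\}+\int m_1^\phi(u,T_2)\,dM_1(u)\tag{8}$$
almost everywhere. If $\phi$ is regular and (a) holds everywhere, then so does (8).

To see this, fix $T_2$ and let $f$ be the difference of the two sides. By the definition of $m_1^\phi$, we have $f(u,0)=f(u,1)$. By (a), $\hat K_1f=0$. So $\hat G_1(y)f(y)=\int_0^yf\,d\hat G_1$, and Gronwall's inequality gives $f=0$.

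From (8), $\hat E[\phi\mid C_1]=\hat s+\int\hat b\,dQ_1$, where $\hat b(u)=\hat s\,1\{u<t_1\}-\hat E[m_1^\phi(u,T_2)1\{T_1\ge u\}]$. Under $\hat P$ the process $Q_1$ is a martingale, and $\int\hat b\,dQ_1$ has variance $\int\hat b^2\,d(1/\hat G_1)$. Hence, given (a), condition (b) is equivalent to
$$\hat E[m_j^\phi(u,T_{j'})\,1\{T_j\ge u\}]=\hat s\,1\{u<t_j\}\quad\text{for a.e. }u<\tau_j.\tag{b$'$}$$

**Step 2: Regular admissible scores are dense.** Assume the dependence condition of part (i). For $p\in L_2(\hat P)$ define
$$p^\circ=p+\frac{\Delta_1\Delta_2}{\hat G_1(Y_1)\hat G_2(Y_2)}\,(W-\hat K_1\hat K_2p)(Y_1,Y_2),$$
$$\Pi p=p^\circ+\sum_j\int\big[\beta_j(u)+\tilde\beta_j(u)\{Z_{j'}-\hat q_j(u)\}\big]\,dM_j(u),$$
where
$$\beta_j(u)=-\hat E[m_j^{p^\circ}(u,T_{j'})\mid T_j=u],$$
$$\tilde\beta_j(u)=\frac{\hat s\,1\{u<t_j\}-\hat E[\{m_j^{p^\circ}(u,T_{j'})+\beta_j(u)\}1\{T_j\ge u\}]}{D_j(u)}.$$

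The function $p^\circ$ satisfies (a). The $j$th added integral is annihilated by $\hat K_j$, so it changes neither (a) nor $m_{j'}$. It adds $\beta_j+\tilde\beta_j[1\{T_{j'}\ge t_{j'}\}-\hat q_j]$ to $m_j$. Therefore $\Pi p$ satisfies (a), (b′) and (c).

The map $\Pi$ is affine and fixes every admissible score. It is continuous on $L_2(\hat P)$, because the densities are bounded above and below and $1/D_j$ is bounded.

Enumerate as $p_1,p_2,\dots$ the functions that are polynomials with rational coefficients on each of the nine pieces. They are dense in $L_2(\hat P)$, so the $\Pi p_i$ are dense among admissible scores. The displayed formulas show that each $\Pi p_i$ is regular and measurable in $(x,a)$, with size bounded uniformly in $(x,a)$. They also show that it satisfies (a), (b′) and (c) everywhere.

At each $(x,a)$, let $\phi_N$ be the first of $\Pi p_1,\dots,\Pi p_N$ with smallest variance under $\hat P$. These variances are uniformly bounded and decrease to $B(x,a)$.

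**Step 3: The upper bound.** Let $\phi=\phi_N$. We claim that under any law satisfying Assumption 3.1,
$$|E\phi-s|\le C_N(e_Se_G+e_G^2),\qquad|E\phi^2-\hat E\phi^2|\le C_N(e_S+e_G).\tag{9}$$

Integration by parts gives $\|(K_j-\hat K_j)f\|_\infty\le C\|f\|_Ve_G$. Also $\|\hat K_jf\|_V\le C\|f\|_V$. A right-continuous $g$ of bounded variation can be written as $g(T_j)=\int1\{T_j\ge v\}\,g(dv)$, where $g(dv)$ has an atom $g(0)$ at zero. Thus the mean of a product $g_1(T_1)g_2(T_2)$ is the integral of $S$ against $g_1(du)g_2(dv)$. Applying these facts to the regular function $\phi^2$ proves the second bound in (9).

For the first bound, use
$$K_1K_2=K_1\hat K_2+\hat K_1K_2-\hat K_1\hat K_2+(K_1-\hat K_1)(K_2-\hat K_2).$$
The last term contributes $O(e_G^2)$, and $E[\hat K_1\hat K_2\phi]=s$. By (3) and (8),
$$E[K_1\hat K_2\phi]=s+\int b\,dr_1,\qquad b(u)=s\,1\{u<t_1\}-\int S(u,v)\,m_1^\phi(u,dv).$$
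Insert $S=\hat S+\hat q_1\Xi_1+R$ from Lemma A.1. The term with $\hat S$ is given by (b′). The term with $\hat q_1\Xi_1$ vanishes by (c). What remains is
$$b(u)=(s-\hat s)1\{u<t_1\}-\int R(u,v)\,m_1^\phi(u,dv).$$
Since $m_1^\phi$ is a finite sum of products of functions of bounded variation, $\|b\|_V\le C_Ne_S$. Now (4) and the symmetric argument prove (9).

By (9), $\hat V_{\phi_N}(d)$ has bias $O(\epsilon_n\delta_n+\delta_n^2)=o(n^{-1/2})$ uniformly over $\mathcal P_n$. Also, $n$ times its variance converges uniformly to $\bar\sigma_N^2$, defined as $\sigma^2(d)$ with the variance of $\phi_N$ in place of $B$. As $N\to\infty$, $\bar\sigma_N^2$ decreases to $\sigma^2(d)<\infty$. Hence $\limsup\mathcal R_n(d)\le\sigma^2(d)$.

**Step 4: A dual formula for $B$.** Steps 4 to 6 do not use the dependence condition of part (i). A *direction* is a tuple $\zeta=(h_0,h_1,h_2,w_1,w_2)$. Here $h_0(T)$, $h_1(C_1)$ and $h_2(C_2)$ are centred under $\hat P$, and are polynomials on each piece determined by whether the times equal $\tau_j$. The functions $w_j$ lie in $C_c^\infty(0,\tau_j)$.

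Put $\hat f_j=-\hat S_j'$ and $\hat g_j=-\hat G_j'$. Consider the signed measure that moves mass $w_j\hat f_j\hat g_j\,du$ from $O_j=(u,0)$ to $O_j=(u,1)$, with $O_{j'}$ distributed as it is given $T_j=u$. It has a bounded density $\ell_j$ with respect to $\hat P$, and
$$\hat E[\phi\,\ell_j]=-\int\frac{w_j\hat f_j\hat g_j}{\hat G_j}(u)\ \hat E[m_j^\phi(u,T_{j'})\mid T_j=u]\,du .$$

Let $\ell_\zeta=\hat E[h_0+h_1+h_2\mid O]+\ell_1+\ell_2$, which has mean zero. By density, a score $\phi$ with mean $\hat s$ is admissible if and only if $\hat E[\phi\,\ell_\zeta]=\hat E[Wh_0]$ for all $\zeta$. It follows that
$$B=\sup_\zeta\big\{2\hat E[Wh_0]-\hat E\ell_\zeta^2\big\}.\tag{10}$$
Indeed, completing the square shows that the supremum is at most the variance of any admissible score. Conversely, suppose the supremum is a finite number $B'$. Rescaling $\zeta$ gives $\hat E[Wh_0]^2\le B'\,\hat E\ell_\zeta^2$. The Riesz representation theorem then gives an admissible score with variance at most $B'$.

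The supremum in (10) may be restricted to a sequence of directions that starts with zero, is dense in the sup norm, and does not depend on $(x,a)$ before centring. Let $\zeta_N(x,a)$ be the first maximizer among its first $N$ members, and let $B_N$ be the maximum. Then $0\le B_N\uparrow B$.

**Step 5: The lower bound.** Fix $N$ and a local parameter $z\in\mathbb R$. At $(x,a)$ use the direction $\zeta=\zeta_N(x,a)\,d_a(x)/\kappa_a$. All remainders below are uniform in $(x,a)$ and in the observation.

First tilt the predicted laws of $T$, $C_1$ and $C_2$ by $1+zh_i/\sqrt n$, $i=0,1,2$. Call the resulting survival functions $\tilde S$ and $\tilde G_j$. Tilt $\mu$ by $1+z\ell_X/\sqrt n$, where $\ell_X$ is $\sum_ad_a\hat s(\cdot,a)$ centred under $\mu$.

Next put $\eta=\{n^{-1/2}(\epsilon_n\wedge\delta_n)\}^{1/2}$ and $k=2/(\sqrt n\,\eta^2)$. Then
$$\eta=o(\epsilon_n\wedge\delta_n),\qquad\eta^2=o(n^{-1/2}),\qquad k\eta\to0 .$$
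Choose $\tilde w_j\in C_c^\infty(0,\tau_j)$ equal to one on the supports of all the $w_j$ in use. For independent uniform phases $\xi_1,\xi_2$, define
$$\alpha_j(u)=u+\eta z\,w_j(u)\cos(ku+\xi_j),\qquad\gamma_j(u)=u+\eta\,\tilde w_j(u)\sin(ku+\xi_j).$$
For large $n$ these are increasing diffeomorphisms of $[0,\tau_j]$.

Given the phases, take $S=\tilde S(\alpha_1,\alpha_2)$ and $G_j=\tilde G_j(\gamma_j)$. Then $q_j(v\mid u)=\tilde q_j(\alpha_{j'}(v)\mid\alpha_j(u))$. Since $\tilde q_j=\hat q_j+O(n^{-1/2})$ and $\hat q_j$ is Lipschitz for $u<\tau_j$, we have $e_S,e_G=O(\eta)$. So Lemma A.2 applies to $\mathcal P_n$ for large $n$.

By (7), on each piece the observed density given the phases has the form
$$\Psi(\alpha_1,\gamma_1,\alpha_2,\gamma_2)\,J_1J_2 .$$
Here $J_j$ is $\alpha_j'$ for a failure, $\gamma_j'$ for a censoring, and 1 at $\tau_j$. The function $\Psi$ has bounded second derivatives. The factors $J_j$ are bounded and independent, with mean one.

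Expand $\Psi$ to first order around $(y_1,y_1,y_2,y_2)$. The remainder is $O(\eta^2)$. Averaging over the phases,
$$E[(\alpha_j-y_j)\alpha_j']=O(\eta^2),\qquad E[(\gamma_j-y_j)\gamma_j']=O(\eta^2),$$
$$E[(\alpha_j-y_j)\gamma_j']=-E[(\gamma_j-y_j)\alpha_j']=\tfrac12k\eta^2zw_j=zw_j/\sqrt n .$$

Let $\pi$ denote $\hat f_j(y_j)\hat g_j(y_j)$ times the predicted density of $O_{j'}$ given $T_j=y_j$. On a failure piece for endpoint $j$, we have $\partial\Psi/\partial\gamma_j=-\pi+O(n^{-1/2})$. On the corresponding censoring piece, $\partial\Psi/\partial\alpha_j=-\pi+O(n^{-1/2})$. So the oscillation moves density $zw_j\pi/\sqrt n$ from censoring to failure. This is exactly the perturbation described by $\ell_j$.

Together with the tilts, the latent model therefore has density
$$1+z(\ell_X+\ell_\zeta)/\sqrt n+o(n^{-1/2})$$
with respect to the predicted law of $(X,A,O)$. The remainder is uniform and has mean zero. The experiments are thus locally asymptotically normal, with information $I=\hat E(\ell_X+\ell_\zeta)^2$. Since $\alpha_j(t_j)$ has mean $t_j$, the latent value is its predicted value plus $z\dot V/\sqrt n+o(n^{-1/2})$, where
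$$\dot V=E_\mu\ell_X^2+E_\mu\sum_ad_a(X)\,\hat E[Wh_0\mid X,A=a].$$
By the choice of $\zeta$,
$$2\dot V-I=E_\mu\ell_X^2+E_\mu\sum_a\frac{d_a(X)^2}{\kappa_a}B_N(X,a).\tag{11}$$

Suppose $I>0$. We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For such experiments and any bounded bowl-shaped loss of $\sqrt n(\hat V-V)$, it states that the supremum over finite sets of $z$ of the limiting maximum risk is at least the mean loss of $N(0,\dot V^2/I)$. Apply it to truncated squared error, use Lemma A.2, and remove the truncation. This gives
$$\liminf\mathcal R_n(d)\ge\dot V^2/I\ge2\dot V-I .$$
If $I=0$, the laws of the sample for different $z$ merge in total variation. The risk then diverges unless $\dot V=0$, so the bound $2\dot V-I$ still holds.

Let $N\to\infty$ in (11). By monotone convergence, $\liminf\mathcal R_n(d)\ge\sigma^2(d)$. With Step 3, this proves part (i).

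**Step 6: Parts (ii) and (iii).** Under independence, $T_2$ has the same law given $T_1=u$ as given $T_1\ge u$. Then (b′) and (c) contradict each other for $u<t_1$. So $B=\infty$, and Step 5 proves part (iii).

For part (ii), let $\mathsf Ah=\hat E[h(T)\mid O]$. Restricting to $\{\Delta_1=\Delta_2=1\}$ shows that $\|\mathsf Ah\|\ge c_0\|h\|$. So $\mathsf A^*\mathsf A$ is invertible. Put $h=(\mathsf A^*\mathsf A)^{-1}W$ and $\phi_0=\mathsf Ah$.

This score satisfies (a). It satisfies (b) because $\hat E[h\mid O]=\hat E[h\mid O,C_1,C_2]$. For any $\phi$ satisfying (a), the difference $\phi-\phi_0$ is orthogonal to the range of $\mathsf A$. Hence the variance of $\phi$ is $B_0+\|\phi-\phi_0\|^2$. The set of admissible scores is closed, so it suffices to show that $\phi_0$ violates (c).

On censored records,
$$\phi_0((u,0),O_2)=\frac{\hat E[h\,1\{T_1>u\}\mid O_2]}{\hat P(T_1>u\mid O_2)} .$$
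This is $L_2$-continuous in $u<\tau_1$, since the denominator is bounded below and uniformly Lipschitz. On the other hand, (8) gives
$$\hat K_2\phi_0((u,0),v)=\frac{1\{u\ge t_1,v\ge t_2\}}{\hat G_1(t_1)}+\frac{m_1^{\phi_0}(u,v)}{\hat G_1(u)}-\int_0^um_1^{\phi_0}(y,v)\,d(1/\hat G_1)(y).$$
So $u\mapsto m_1^{\phi_0}(u,\cdot)$ has a version that is $L_2$-continuous except for a jump $-1\{\cdot\ge t_2\}$ at $t_1$. The left side of (c) is then continuous on both sides of $t_1$, and jumps there by $-\hat q_1(t_1)\ne0$. It cannot vanish almost everywhere, so $B>B_0$. Finally, $B_0\le\hat E(Z_1Z_2)^2\le c_0^{-2}$, so $\sigma_0^2(d)$ is finite and $\sigma^2(d)>\sigma_0^2(d)$. ∎

**Proof of Corollary 5.7.** Apply the preceding steps to the weights $d-d'$.

For the upper bound, choose between the rules by the sign of $\hat V_{\phi_N}(d-d')$. Let $y=\sqrt n\,|V(d)-V(d')|$. By Step 3 and the Berry–Esseen theorem, the probability of a wrong choice is $\Phi(-y/\bar\sigma_N)+o(1)$, uniformly over $\mathcal P_n$. For large $y$, Chebyshev's inequality bounds it by $C_N/y^2$. So the limit superior of the scaled maximum regret is at most $\bar\sigma_N\max_{z>0}z\Phi(-z)$. Let $N\to\infty$.

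For the lower bound, use the latent models of Step 5 at $z$ and $-z$. For large $N$ we have $\dot V>0$ by (11), and then $I>0$ because the estimation risk is finite. The value differences are $\pm z\dot V/\sqrt n+o(n^{-1/2})$. By the Neyman–Pearson lemma and local asymptotic normality, the average error probability of any test between the two models is at least $\Phi(-z\sqrt I)+o(1)$.

By Lemma A.2, the limit inferior of the scaled minimax regret is at least $z\dot V\,\Phi(-z\sqrt I)$. Maximize over $z>0$, use $\dot V^2/I\ge2\dot V-I$, and let $N\to\infty$ in (11). ∎
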